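\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Causal Rate Distortion Function of Finite Markov Sources: Worst-Case Memory of Near-Optimal Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The memory that a reconstruction kernel needs to come within $\eps$ nats per letter of the causal rate distortion function is studied for stationary Markov sources, single-letter distortion, and alphabets of at most $q$ letters. For fixed $\delta>0$, large $q$ and $q^{-1+\delta}\le\eps\le1$, the worst-case number of states is shown to be $q^{\Theta((\log q)/\eps)}$. The lower bound holds for randomized, time-varying kernels, and it becomes exponential in $q$ when $\eps$ is of order $1/q$. For Hamming distortion, $q^{O(\log(2/\eps)/\eps)}$ states suffice, and $q^{\Omega(1/\eps)}$ are needed in the worst case when $q$ is large and $q^{-1/5}\le\eps\le1/40$.
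\end{abstract}

\section{INTRODUCTION}

Let $X_1,X_2,\ldots$ be a source and $Y_1,Y_2,\ldots$ its reconstruction. The causal rate distortion function (CRDF) $R^c(D)$ is the least mutual information rate compatible with average distortion $D$ when $Y_t$ may not anticipate the source. It goes back to \cite{gp}, is applied to sequential coding in \cite{tat}, and bounds from below the rate of the causal codes of \cite{ng}.

Stavrou, Charalambous and Kourtellaris \cite{sck} formulate the CRDF on abstract alphabets. Under a stationarity assumption they express the optimal reconstruction as a product of tilted kernels. For a single-letter distortion $\rho$ the factors are
\begin{equation}
P^*(y_t|y^{t-1},x^t)\propto e^{s\rho(x_t,y_t)}\,\nu_t^*(y_t|y^{t-1}).\label{tilt}
\end{equation}
In the nonstationary treatments \cite{sck13,ssm} the exponent has a further term, computed backward in time. In both forms the kernel depends on the whole past $y^{t-1}$. For a Markov source the older \emph{source} symbols can be dropped (see, e.g., \cite{derpich}), and \cite[Lemma 1]{hcs} states that $y^{t-1}$ can also be replaced by $y_{t-1}$.

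This paper asks how far the dependence on the past can be reduced by any method, when a rate loss of $\eps$ is allowed. Let $M(q,\eps)$ be the number of states needed in the worst case over stationary Markov sources and single-letter distortions on alphabets of at most $q$ letters. Let $M_H(q,\eps)$ be the same quantity for Hamming distortion. The following are proved for $0<\eps\le1$, with absolute constants $c,C>0$.
\begin{itemize}
\item[1)] For all $q\ge2$,
\[
\log M(q,\eps)\le C\min\Big\{\frac{\log^2q}{\eps},\ q\log\frac2\eps\Big\}.
\]
\item[2)] For $\eps\ge C/q$,
\[
\log M(q,\eps)\ge c\,\frac{\log^2(q\eps)}{\eps}.
\]
This is the main result. It matches 1) up to a constant factor for large $q$ and $\eps\ge q^{-1+\delta}$, with $\delta>0$ fixed.
\item[3)] For Hamming distortion,
\[
c\,\frac{\log q}{\eps}\le\log M_H(q,\eps)\le C\,\frac{\log q}{\eps}\log\frac2\eps,
\]
where the lower bound needs $q\ge C$ and $q^{-1/5}\le\eps\le1/40$.
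\end{itemize}
At a fixed accuracy, therefore, the number of states is polynomial in $q$ for Hamming distortion and superpolynomial in general. The example behind 2) also shows that the first-order reduction stated in \cite{hcs} does not hold for all Markov sources.

\noindent{\bf Relation to Earlier Work}.\\
The first bound in 1) is the block argument of Wyner and Ziv \cite{wz}, adapted to causal kernels. Near-optimal finite-memory zero-delay codes are given in \cite{wly}. The second bound in 1) quantizes a posterior, as is done for channels in \cite{kt} and for predictors in \cite{mc}. We know of no earlier counterpart of 2) or 3).

The closest lower bound concerns prediction. Sharan, Kakade, Liang and Valiant \cite{sklv} show that a window of order $(\log q)/\eps$ is sufficient, and sometimes necessary, to predict a hidden Markov process with $q$ states within $\eps$ in relative entropy. This does not give a bound for kernels, since the kernel $Y_t=f(X_t)$ has no memory however hard its output is to predict. In the examples below, memory is needed for a different reason: a kernel that forgets its past reveals information about the source that the distortion criterion does not ask for.

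\section{PROBLEM FORMULATION}

Logarithms are natural and $X^n=(X_1,\ldots,X_n)$. The letters $c,C$ denote positive absolute constants.

\subsection{The CRDF of a Markov Source}

An \emph{instance of size $q\ge2$} consists of a stationary first-order Markov chain on ${\cal X}$, a reconstruction alphabet ${\cal Y}$, a function $\rho:{\cal X}\times{\cal Y}\to[0,\infty)$, and a level $D\ge E\min_y\rho(X_1,y)$, where $|{\cal X}|,|{\cal Y}|\le q$. A kernel from $X^n$ to $Y^n$ is \emph{causal} if it factors as $\prod_tP(y_t|y^{t-1},x^t)$. By the chain rule this is equivalent to
\begin{equation}
P(x_{t+1}|x^t,y^t)=P(x_{t+1}|x_t),\qquad t<n.\label{causal}
\end{equation}

\begin{definition}(CRDF \cite{sck})
$R_n^c(D)$ is the minimum of $\frac1nI(X^n;Y^n)$ over causal kernels with $\frac1n\sum_tE\rho(X_t,Y_t)\le D$, and $R^c(D)=\lim_nR_n^c(D)$.
\end{definition}

Condition (\ref{causal}) is linear in the joint law, so the minimum exists and $R_n^c$ is convex.

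\begin{lemma}\label{horizon}
The limit exists, and
\[
R^c(D)\le R_n^c(D)\le R^c(D)+(\log q)/n.
\]
\end{lemma}
\begin{IEEEproof}
Causal kernels applied independently to consecutive blocks form a causal kernel, whose mutual information is at most the sum over the blocks. Hence $nR_n^c(D)$ is subadditive, which gives the limit and the first inequality.

Conversely, split an optimal kernel for $kn$ letters into blocks $B_1,\ldots,B_k$ of length $n$. By (\ref{causal}), each pair $(X_{B_j},Y_{B_j})$ is causal. The Markov property gives $H(X^{kn})\ge\sum_jH(X_{B_j})-k\log q$, while $H(X^{kn}|Y^{kn})\le\sum_jH(X_{B_j}|Y_{B_j})$. By convexity, $knR^c_{kn}(D)\ge knR_n^c(D)-k\log q$. Let $k\to\infty$.
\end{IEEEproof}

\subsection{Finite-State Reconstruction}

\begin{definition}(Finite-State Kernel)
An \emph{$M$-state kernel} has a state $S_t$ in a set of $M$ elements, with $S_0$ fixed. At time $t$ it draws $(Y_t,S_t)$ from a stochastic matrix $W_t(\cdot,\cdot|X_t,S_{t-1})$, using fresh randomness. It is \emph{$\eps$-optimal} if
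\begin{align*}
&\limsup_n\tfrac1nI(X^n;Y^n)\le R^c(D)+\eps,\\
&\limsup_n\tfrac1n\textstyle\sum_{t\le n}E\rho(X_t,Y_t)\le D.
\end{align*}
\end{definition}

\begin{definition}(Worst-Case Memory)
$M(q,\eps)$ is the least $M$ such that every instance of size $q$ has an $\eps$-optimal $M$-state kernel. $M_H(q,\eps)$ is defined likewise over instances with ${\cal Y}={\cal X}$ and $\rho(x,y)={\bf1}\{x\ne y\}$.
\end{definition}

The kernel (\ref{tilt}) is an $M$-state kernel whenever $\nu_t^*$ depends on $y^{t-1}$ through a recursively updated statistic with $M$ values. The lower bounds use the following property of every $M$-state kernel.

\noindent{\bf P}: Given $(X_s,S_s)$, the future $(X_t,Y_t)_{t>s}$ is independent of $X^s$.

\section{UPPER BOUNDS ON THE MEMORY}

All three upper bounds come from one lemma, which replaces the past by a summary $C_t$. The projection is a standard device in Markov control \cite{ds}, and a similar regrouping of entropies is used in \cite{mx}.

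\begin{lemma}\label{proj}
Let $V^n$ be the finite-valued output of a causal kernel, and let $C_t$ be a function of $V^t$, with $C_0$ constant. Generate $(\tilde V_t,\tilde C_t)$ from $(X_t,\tilde C_{t-1})$ by the conditional law of $(V_t,C_t)$ given $(X_t,C_{t-1})$, starting at $\tilde C_0=C_0$. Then $(X_t,\tilde V_t)$ has the law of $(X_t,V_t)$ for each $t$, and
\begin{equation}
I(X^n;\tilde V^n)\le I(X^n;V^n)+\sum_{t=1}^n\Delta_t,\label{loss}
\end{equation}
where $\Delta_t=I(X_t;C_{t-1},V_t|C_t)$.
\end{lemma}
\begin{IEEEproof}
In both systems, the law of $X_{t+1}$ given $X_t$ and the current summary is the source transition law. By induction, $(X_t,\tilde C_{t-1},\tilde V_t,\tilde C_t)$ has the law of $(X_t,C_{t-1},V_t,C_t)$. Therefore
\begin{align*}
I(X^n;\tilde V^n)&\le H(\tilde V^n,\tilde C^n)-H(\tilde V^n,\tilde C^n|X^n)\\
&\le\sum_tI(X_t;V_t,C_t|C_{t-1})\\
&=\sum_t\big[H(X_t|C_{t-1})-H(X_t|C_t)\big]+\sum_t\Delta_t.
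\end{align*}
By (\ref{causal}),
\begin{multline*}
H(X_{t+1}|C_t)-H(X_t|C_t)\\=H(X_{t+1}|X_t)-H(X_t|X_{t+1},C_t).
\end{multline*}
Thus the sum of the bracketed terms equals
\[
H(X^n)-\sum_{t<n}H(X_t|X_{t+1},C_t)-H(X_n|C_n).
\]
This is at most $H(X^n)-\sum_tH(X_t|X_{t+1}^n,V^n)=I(X^n;V^n)$.
\end{IEEEproof}

\begin{theorem}\label{upper}
For $q\ge2$ and $0<\eps\le1$,
\begin{itemize}
\item[1)] $\log M(q,\eps)\le C(\log^2q)/\eps$;
\item[2)] $\log M(q,\eps)\le Cq\log(2/\eps)$;
\item[3)] $\log M_H(q,\eps)\le C(\log q)\log(2/\eps)/\eps$.
\end{itemize}
Each bound is achieved by a time-invariant kernel.
\end{theorem}
\begin{IEEEproof}
Take $n\ge(2\log q)/\eps$ and an optimal causal kernel for $n$ letters, with output $Y^n$. By Lemma~\ref{horizon}, its rate is at most $R^c(D)+\eps/2$. In each case we apply Lemma~\ref{proj} at a further cost of at most $\eps/2$ per letter, and repeat the resulting kernel on consecutive blocks. A counter modulo $n$ makes it time-invariant and multiplies the number of states by $n$. In 1) and 2), $n=\lceil(2\log q)/\eps\rceil$ and $V^n=Y^n$.

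1) Put $C_t=Y^t$. Then $\Delta_t=0$, and $nq^n$ states suffice.

2) Let $k=\lceil2q/\eps\rceil$, let $p=P(X_t=\cdot\,|Y^t)$, and put $C_t=(\lceil kp(x)\rceil)_{x\in{\cal X}}$. The entries sum to at most $k+q$, so $C_t$ has at most $\binom{k+2q}{q}\le(14/\eps)^q$ values. Normalizing $C_t$ gives a distribution $\hat p\ge kp/(k+q)$. Hence
\[
\Delta_t\le I(X_t;Y^t|C_t)\le E\,\mathbb{D}(p\|\hat p)\le q/k\le\eps/2.
\]

3) Choose $m=O(\log(2/\eps)/\eps)$ with $\log(m+1)\le m\eps/2$, and let $n$ be the least admissible multiple of $m$. Call $t$ a \emph{hit} if $Y_t=X_t$. Scanning forward, start a \emph{burst} $\{t,\ldots,t+m-1\}$ at each hit $t$ that lies in no earlier burst. Put $V_t=Y_t$ inside bursts, and let $V_t$ be a new blank symbol elsewhere. Since $V^t$ is a function of $(X^t,Y^t)$, the kernel to $V^n$ is causal.

Any $m$ consecutive times contain at most one start, so the set of starts has at most $(m+1)^{n/m}$ values. This set and $Y^n$ determine $V^n$. Thus
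\[
I(X^n;V^n)\le I(X^n;Y^n)+n\eps/2.
\]

The starts up to time $t$ can be read from $V^t$. Let $\tau$ be the last of them and put $C_t=(\tau,V_\tau,\ldots,V_t)$, with a fixed value if there is none. For each $t$ there are at most $1+nq^m$ values. If $\tau=t$, then $C_t$ determines $X_t$. Otherwise it determines $(C_{t-1},V_t)$. Hence $\Delta_t=0$.

Finally, output a fixed letter in place of the blank. Every hit lies in a burst, so the distortion does not increase. The number of states is at most $n(1+nq^m)$.
\end{IEEEproof}

\section{LOWER BOUND FOR GENERAL DISTORTION}

The source in this section asks, at random times, for a hash of its recent data. A kernel with enough memory supplies the hash at \emph{every} time, and so reveals nothing about when it was asked. A kernel with less memory is seldom right when it is not asked, so its correct answers give the times away.

\subsection{Construction of the Source}

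Let $\mathbb F$ be a finite field with $A$ elements, where $A$ exceeds a sufficiently large absolute constant. Let $N\ge A$ and $L\ge1$ be integers, and put $\eta=A^{-1/8}$. Given coefficients $a(k,i)\in\mathbb F$ for $k\in\mathbb F$ and $1\le i\le2N$, define linear forms on $\mathbb F^N$ by
\[
h_{j,k}(z)=\sum_{i=0}^{N-1}a(k,j+i)\,z_i,\qquad1\le j\le N,\ k\in\mathbb F.
\]
This is the convolution hashing of \cite{mnt}.

\begin{lemma}\label{code}
The coefficients can be chosen so that, for every $z\ne0$, $h_{j,k}(z)=0$ for at most a fraction $\eta^4$ of the pairs $(j,k)$.
\end{lemma}
\begin{IEEEproof}
Choose them independently and uniformly. Fix $z\ne0$, and let $i^*$ be its last nonzero coordinate. The coefficient $a(k,j+i^*)$ enters $h_{j,k}(z)$ but does not enter $h_{j',k}(z)$ for $j'<j$. So the $NA$ values are independent and uniform. With $r=\lceil N\sqrt A\rceil$, the probability of at least $r$ zeros is at most
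\[
\binom{NA}{r}A^{-r}\le(eN/r)^r\le(e/\sqrt A)^{N\sqrt A}<A^{-N}.
\]
A union bound over $z$ finishes the proof.
\end{IEEEproof}

Fix such coefficients. The source consists of $L$ independent copies of the following process, called \emph{lanes}.

Let the \emph{data} $U_t$ and the \emph{keys} $K_t$, $t\in\mathbb Z$, be independent and uniform on $\mathbb F$. For every $t$ define the \emph{answer}
\begin{equation}
B_t=\sum_{i=1}^{2N}a(K_t,i)\,U_{t-i}.\label{answer}
\end{equation}
Independently, take a stationary renewal process of \emph{question times}, with gaps uniform on $\{2N+1,\ldots,3N\}$. Let $\tau$ be the first question time at or after $t$, and let $G_t=\tau-t$. The symbol of the lane at time $t$ is
\[
\Big(U_t,\ K_t,\ G_t,\ K_\tau,\ \sum_{i=\max(G_t,1)}^{2N}a(K_\tau,i)\,U_{\tau-i}\Big).
\]
Its last entry is the part of $B_\tau$ accumulated so far, and equals $B_t$ at a question time.

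The next symbol is a function of the present one and of fresh variables. These are $U_{t+1}$, the key $K_{t+1}$ if $G_t\ne1$, and, if $G_t=0$, the next gap and the key at its end. So the lane is a stationary Markov chain with at most $3NA^4$ states. It regenerates after each question, and the gaps $2N+1$ and $2N+2$ are coprime. Hence it is irreducible and aperiodic on its support, and so is the product $X_t$ of the $L$ lanes.

A reconstruction letter has one triple $(u,k,b)\in\mathbb F^3$ per lane. Put $\rho=0$ if in every lane $(u,k)=(U_t,K_t)$ and, when $G_t=0$, also $b=B_t$. Put $\rho=1$ otherwise.

Consider the causal coder that outputs $(U_t,K_t,B_t)$ in each lane for $t>2N$, and any letter of zero distortion before then. It has zero distortion and
\begin{equation}
I(X^n;Y^n)\le2(n+N)L\log A.\label{good}
\end{equation}
Hence $R^c(D)\le2L\log A$ for all $D\ge0$.

\subsection{Rate of Kernels with Small Memory}

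In this subsection, fix an $M$-state kernel with $\rho(X_t,Y_t)=0$ almost surely for all $t$, and suppose that
\begin{equation}
\log M\le\tfrac1{25}LN\log A.\label{small}
\end{equation}
For lane $\ell$, let ${\cal E}_\ell$ be the set of times $t>2N$ at which the output $b$ equals $B_t$. It contains every question time after $2N$. Since the data and keys are reproduced exactly, $Y^n$ determines ${\cal E}_\ell\cap[1,n]$.

A \emph{segment} is an interval $(s,s+N]$, where $s\ge2N$ is a multiple of $N$. It is \emph{dense} in lane $\ell$ if it contains more than $\eta N$ points of ${\cal E}_\ell$. The next proof uses the collision argument of the leftover hash lemma \cite{ill}.

\begin{lemma}\label{dense}
For each segment, the expected number of lanes in which it is dense is at most $L/12$.
\end{lemma}
\begin{IEEEproof}
Let $Z_\ell=(U_s,U_{s-1},\ldots,U_{s-N+1})$ in lane $\ell$. Let $\Omega$ consist of $S_s$, $X_s$, and the data of all lanes at times $1,\ldots,s-N$. Call $z$ \emph{heavy} if $P(Z_\ell=z|\Omega)>\eta^4$, and \emph{light} otherwise. Let $\pi_\ell$ be the probability that $Z_\ell$ is heavy.

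Given $\Omega$ there are at most $\sqrt A$ heavy values, so
\[
H(Z_\ell|\Omega)\le\log2+\tfrac12\pi_\ell\log A+(1-\pi_\ell)N\log A.
\]
The $Z_\ell$ are uniform, and they are independent of each other and of the older data. Hence
\[
\sum_\ell I(Z_\ell;\Omega)\le H(S_s,X_s)\le\log M+L\log(3NA^4).
\]
By (\ref{small}) and $N\ge A$, for large $A$ these give
\begin{equation}
\frac1L\sum_\ell\pi_\ell\le\frac{\frac1{25}N\log A+\log(6NA^4)}{(N-\frac12)\log A}\le\frac1{20}.\label{heavy}
\end{equation}

Now fix a lane and a value of $\Omega$. Let $p$ be the conditional law of $Z_\ell$ restricted to light values, without renormalization. Put $\mu(j,k)=\max_bp\{z:h_{j,k}(z)=b\}$. Then
\[
\mu(j,k)^2\le\sum_{z,z'}p(z)p(z')\,{\bf1}\{h_{j,k}(z-z')=0\}.
\]
Average over $(j,k)$. The terms with $z=z'$ contribute at most $\eta^4$ by lightness, and the others at most $\eta^4$ by Lemma~\ref{code}. So the average of $\mu$ is at most $\sqrt2\,\eta^2$.

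Let $F=(X_t,Y_t)_{s<t\le s+N}$. By {\bf P}, $Z_\ell$ and $F$ are independent given $\Omega$. By (\ref{answer}), $B_{s+j}$ is $h_{j,K_{s+j}}(Z_\ell)$ plus a function of $(\Omega,F)$. Therefore
\[
P(s+j\in{\cal E}_\ell,\ Z_\ell\mbox{ light}\,|\,\Omega,F)\le\mu(j,K_{s+j}).
\]
The segment contains at most one question time of this lane, and $X_s$ determines it. At every other time of the segment, the key is uniform given $\Omega$. It follows that
\begin{multline*}
E\big[\,|{\cal E}_\ell\cap(s,s+N]|\ {\bf1}\{Z_\ell\mbox{ light}\}\big]\\\le1+\sqrt2\,\eta^2N\le2\eta^2N.
\end{multline*}
By Markov's inequality, the segment is dense in lane $\ell$ with probability at most $\pi_\ell+2\eta$. Together with (\ref{heavy}) this proves the lemma for large $A$.
\end{IEEEproof}

\begin{lemma}\label{rate}
For $n\ge12N$,
\[
I(X^n;Y^n)\ge2nL\log A+(n-12N)\frac{L\log A}{100N}.
\]
\end{lemma}
\begin{IEEEproof}
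Let $\Gamma$ collect the data and keys at times $1,\ldots,n$, and let ${\bf G}_\ell=(G_1,\ldots,G_n)$ in lane $\ell$. These $L+1$ variables are independent functions of $X^n$, and $Y^n$ determines $\Gamma$. Hence
\begin{equation}
I(X^n;Y^n)\ge2nL\log A+\sum_\ell I({\bf G}_\ell;Y^n).\label{split}
\end{equation}

An \emph{epoch} is an interval $(6iN,6(i+1)N]\subset[1,n]$ with $i\ge1$. There are at least $(n-12N)/(6N)$ epochs. An epoch is \emph{sparse} in lane $\ell$ if none of its six segments is dense there. Let $T_\ell$ be the number of sparse epochs in lane $\ell$, a function of $Y^n$. By Lemma~\ref{dense},
\begin{equation}
\sum_\ell ET_\ell\ge\frac L2\cdot\frac{n-12N}{6N}.\label{epochs}
\end{equation}

Fix $Y^n=y^n$, which fixes $T_\ell$ and ${\cal E}_\ell\cap[1,n]$. The conditional law of ${\bf G}_\ell$ is supported on the event that all question times in $(2N,n]$ lie in this fixed set. We bound the \emph{unconditional} probability of that event.

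Gaps are at most $3N$, so each epoch contains at least two question times. Given the renewal process up to the first of them, the second is uniform on $N$ consecutive integers of the epoch. These meet at most two segments. In a sparse epoch, the second question time therefore lies in the fixed set with conditional probability at most $2\eta$. Conditioning successively on the epochs bounds the probability of the event by $(2\eta)^{T_\ell}$.

A law supported on an event of prior probability $\alpha$ has divergence at least $\log(1/\alpha)$ from the prior. For large $A$ we obtain
\[
I({\bf G}_\ell;Y^n)\ge ET_\ell\,\log\frac1{2\eta}\ge0.12\,ET_\ell\log A.
\]
Combine this with (\ref{split}) and (\ref{epochs}).
\end{IEEEproof}

\subsection{The Lower Bound and Its Consequences}

Write $h_b$ for the binary entropy function.

\begin{theorem}\label{lower}
For $C/q\le\eps\le1$,
\[
\log M(q,\eps)\ge c\log^2(q\eps)/\eps.
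\]
The bound holds for one irreducible aperiodic source and one $\{0,1\}$-valued distortion, depending on $q$ and $\eps$, at every $D\in[0,\frac12]$ with $h_b(D)+D\log q<\eps$.
\end{theorem}
\begin{IEEEproof}
Put $x=\log(q\eps)\le\log q$ and $N=\lfloor x/(2400\eps)\rfloor$. Let $A$ be the largest power of two not exceeding $\min\{N,e^{x/8}\}$. Taking $C$ large makes $x$, $N$ and $A$ as large as required.

If $N\ge e^{x/8}$, take $L=1$. Since $3N\le qxe^{-x}\le qe^{-x/2}$, we have $3NA^4\le q$. If $N<e^{x/8}$, then $N<2A$ and $3NA^4\le A^6\le q$, and we take $L=\lfloor\log q/(6\log A)\rfloor$. In both cases the instance has size $q$ and $L\log A\ge x/12$. Consequently
\[
\frac{L\log A}{100N}\ge2\eps,\qquad\frac{LN\log A}{25}\ge\frac{cx^2}{\eps}.
\]

Suppose that an $\eps$-optimal kernel satisfies (\ref{small}). Whenever $\rho(X_t,Y_t)=1$, replace $Y_t$ by a letter of zero distortion chosen as a function of $X_t$. The new kernel, with output $\hat Y_t$, has the same states and zero distortion. We have $I(X^n;\hat Y^n)\le I(X^n;Y^n)+H(\hat Y^n|Y^n)$. By Fano's inequality the new rate is at most
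\[
R^c(D)+\eps+h_b(D)+D\log q<2L\log A+2\eps.
\]
This contradicts Lemma~\ref{rate}.
\end{IEEEproof}

A kernel has \emph{order $k$} if its factors have the form $P_t(y_t|y_{t-k}^{t-1},x_{t-k}^t)$.

\begin{corollary}
Fix $0<\delta<1$. For large $q$ and $q^{-1+\delta}\le\eps\le1$, with constants depending only on $\delta$,
\[
\log M(q,\eps)=\Theta\big((\log^2q)/\eps\big),
\]
and the order needed for $\eps$-optimality in the worst case is $\Theta((\log q)/\eps)$. For large $q$ and $\eps\le1/q$,
\[
cq\le\log M(q,\eps)\le Cq\log(2/\eps).
\]
\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{upper} and~\ref{lower}. A kernel of order $k$ needs at most $q^{2k}$ states, and the kernel in Theorem~\ref{upper}, 1) has order less than $\lceil(2\log q)/\eps\rceil$. For the last claim, apply Theorem~\ref{lower} at $C/q$ and use that $M(q,\eps)$ is nonincreasing in $\eps$.
\end{IEEEproof}

Note that a kernel $P_t(y_t|y_{t-1},x_t)$ needs at most $A^{3L}$ states and so satisfies (\ref{small}). By (\ref{good}) and Lemma~\ref{rate}, such kernels are strictly suboptimal at zero distortion for all large $n$. This is the counterexample to \cite[Lemma 1]{hcs} mentioned in the introduction.

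The example also has an operational meaning. Apart from the first $2N$ letters, the coder in (\ref{good}) is a zero-delay code of fixed rate $2L\log A$, which sends only the data and keys. A finite-state causal reproduction coder is a deterministic finite-state kernel, and its output entropy equals $I(X^n;Y^n)$. So the same memory is needed to approach the best causal code of \cite{ng} for this source.

\section{LOWER BOUND FOR HAMMING DISTORTION}

By Theorem~\ref{upper}, 3), Hamming distortion needs only polynomially many states at fixed $\eps$. This section shows that the degree of the polynomial must be at least of order $1/\eps$.

\subsection{Construction of the Source}

Let $N\ge2$ be even, let $A\ge16$ be an integer, and put $Q=6\cdot10^6N^2A$. The source is a concatenation of independent frames of length $2N$, with a uniformly random phase. In each frame draw, independently and uniformly, $J$ from $\{1,\ldots,N\}$, data $U_1,\ldots,U_N$ from $\{1,\ldots,A\}$, and noise $\xi_1,\ldots,\xi_{2N}$ from $\{1,\ldots,Q\}$. The symbol at position $t$ of the frame is
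\[
X_t=\begin{cases}(t,U_t),&t\le J,\\(t,U_J),&t=N+J,\\(t,J,U_J,\xi_t),&\mbox{otherwise.}\end{cases}
\]
Positions of the first two kinds are \emph{clear}, and the rest are \emph{masked}.

After a clear position $t\le N$, the event $J=t$ has probability $1/(N-t+1)$, whatever the data. Every other symbol determines $(J,U_J)$. So the source is a stationary irreducible Markov chain with at most $4N^2AQ$ states. Use Hamming distortion, and let $D$ be the probability that a symbol is masked.

Consider the causal kernel with $Y_t=(t,\tilde U_t)$ and $Y_{N+t}=(N+t,\tilde U_t)$ for $t\le N$. Here $\tilde U_t=U_t$ for $t\le J$, and $\tilde U_t$ is fresh and uniform otherwise. On an initial incomplete frame it copies the source. It errs only at masked positions, and its mutual information per frame is $N\log A-(N-EJ)\log A$. The phase and the incomplete frames contribute a bounded amount. Hence
\begin{equation}
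R^c(D)\le\frac{EJ\,\log A}{2N}.\label{hgood}
\end{equation}

\subsection{Rate of Kernels with Small Memory}

Within a frame, let $n_-$ count the clear positions with $Y_t\ne X_t$, and let $n_+$ count the masked positions with $Y_t=X_t$. Put $\beta=\log(1000NA)$.

\begin{lemma}\label{frame}
Consider an $M$-state kernel with $\log M\le\frac18N\log A$, and condition on the phase. Every complete frame $({\bf X},{\bf Y})$ satisfies
\[
I({\bf X};{\bf Y})\ge EJ\,\log A+0.12-(\beta+1)E(n_--n_+).
\]
\end{lemma}
\begin{IEEEproof}
Call $j\le N$ \emph{consistent} for ${\bf y}$ if $y_j=(j,u)$ and $y_{N+j}=(N+j,u)$ for some $u$. Let $\sigma({\bf y})$ be the fraction of consistent $j$. Define
\[
\phi({\bf x},{\bf y})=J\log A-\beta n_-+(\beta+1)n_+,
\]
and let $\Phi({\bf y})$ be the mean of $e^{\phi(\cdot,{\bf y})}$ under the source law.

Given $J=j$ and the data, averaging over the noise contributes a factor at most $(1+e^{\beta+1}/Q)^{2N}\le e^{0.001}$. The factor $A^j$ turns the average over $U^j$ into the sum of $e^{-\beta n_-}$ over all $u^j$. At most one $u^j$ agrees with ${\bf y}$ in the first $j$ positions. It contributes at most $1$ if $j$ is consistent, and $e^{-\beta}$ otherwise. The remaining $u^j$ contribute at most $(1+Ae^{-\beta})^N-1\le0.002$ in total. Averaging over $j$ gives $\Phi\le e^{0.001}(\sigma+0.003)$, so $\log\Phi\le\sigma-0.996$.

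The variational inequality for relative entropy, $\mathbb D(P\|P')\ge E_P\phi-\log E_{P'}e^\phi$, applied for each ${\bf y}$, now yields
\begin{equation}
I({\bf X};{\bf Y})\ge E\phi+E(1-\sigma)-0.004.\label{dv}
\end{equation}

Next condition on $J>N/2$. This event has probability $\frac12$ and is determined by $X_N$. Under this conditioning, $Z=(U_1,\ldots,U_{N/2})$ is uniform, is a function of the first half of the frame, and is independent of $X_N$. By {\bf P},
\[
I(Z;Y_{N+1}^{2N})\le I(Z;S_N,X_N)\le\log M.
\]
Let $p_j$ be the conditional probability that $Y_{N+j}=(N+j,U_j)$. Fano's inequality and independence of the $U_j$ give
\[
\sum_{j\le N/2}(p_j\log A-\log2)\le\log M,
\]
so $\sum_{j\le N/2}p_j\le N/4$.

Without the conditioning, the expected number of $j\le N/2$ with $j<J$ and $Y_{N+j}\ne(N+j,U_j)$ is therefore at least $N/8$. Each such $j$ is counted in $n_-$ or is not consistent. Hence $E(1-\sigma)\ge\frac18-En_-$. Substitute this in (\ref{dv}).
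\end{IEEEproof}

\begin{theorem}
For $q\ge C$ and $q^{-1/5}\le\eps\le1/40$,
\[
\log M_H(q,\eps)\ge c(\log q)/\eps.
\]
\end{theorem}
\begin{IEEEproof}
Let $N$ be the largest even integer not exceeding $1/(20\eps)$, and let $A=\lfloor q^{1/11}\rfloor$. For large $q$ the number of source states is at most $150A^2/\eps^4\le q$, and $\frac18N\log A\ge c(\log q)/\eps$.

Suppose that an $\eps$-optimal kernel has $\log M\le\frac18N\log A$. The phase is a function of $X_1$, and the frames are independent given the phase. So $I(X^n;Y^n)$ is at least the sum of the informations of the complete frames, averaged over the phase.

The number of errors in a frame is the number of its masked positions plus $n_--n_+$. By the distortion constraint, the expected sum of $n_--n_+$ over the complete frames is at most $o(n)$. Lemma~\ref{frame} and (\ref{hgood}) give
\[
\liminf_n\tfrac1nI(X^n;Y^n)\ge R^c(D)+\frac{0.06}{N}\ge R^c(D)+1.2\,\eps,
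\]
a contradiction.
\end{IEEEproof}

\section{CONCLUSION}

For Markov sources on $q$ letters, with $q$ large and $q^{-1+\delta}\le\eps\le1$, a causal reconstruction within $\eps$ of the CRDF needs on the order of $(\log^2q)/\eps$ bits of memory in the worst case. In this range no summary of the past in (\ref{tilt}), and no kernel of another form, improves by more than a constant factor on storing a block of past outputs. Hamming distortion allows a saving, because a correct reconstruction reveals the state of the source.

The constants have not been optimized, and the hard sources depend on $q$ and $\eps$. Three questions are left open: the factor $\log(2/\eps)$ between the two Hamming bounds, the logarithmic factors near $\eps=1/q$, and the growth of $M(q,\eps)$ for fixed $q$ as $\eps\to0$.

\begin{thebibliography}{99}
\bibitem{gp} A. K. Gorbunov and M. S. Pinsker, ``Nonanticipatory and prognostic epsilon entropies and message generation rates,'' \emph{Probl. Inf. Transm.}, vol. 9, 1973.
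\bibitem{tat} S. C. Tatikonda, \emph{Control Under Communication Constraints}, Ph.D. dissertation, MIT, 2000.
\bibitem{ng} D. L. Neuhoff and R. K. Gilbert, ``Causal source codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, 1982.
\bibitem{sck} P. A. Stavrou, C. D. Charalambous, and C. K. Kourtellaris, ``Causal rate distortion function on abstract alphabets: Optimal reconstruction and properties,'' arXiv:1202.0895, 2012.
\bibitem{sck13} P. A. Stavrou, C. D. Charalambous, and C. K. Kourtellaris, ``Optimal nonstationary reproduction distribution for nonanticipative RDF on abstract alphabets,'' arXiv:1301.6522, 2013.
\bibitem{ssm} J. Steiner, C. Stewart, and F. Mat\v{e}jka, ``Rational inattention dynamics: Inertia and delay in decision-making,'' \emph{Econometrica}, vol. 85, 2017.
\bibitem{derpich} M. S. Derpich, ``The structure of the realizations of the causal information rate-distortion function for Markovian sources: Realizations with densities,'' arXiv:1809.05968, 2018.
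\bibitem{hcs} Z. He, C. D. Charalambous, and P. A. Stavrou, ``A new finite-horizon dynamic programming analysis of nonanticipative rate-distortion function for Markov sources,'' arXiv:2411.11698, 2024.
\bibitem{wz} A. D. Wyner and J. Ziv, ``Bounds on the rate-distortion function for stationary sources with memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 17, 1971.
\bibitem{wly} R. G. Wood, T. Linder, and S. Y\"uksel, ``Optimal zero delay coding of Markov sources: Stationary and finite memory codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{kt} A. Kartowsky and I. Tal, ``Greedy-merge degrading has optimal power-law,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{mc} S. E. Marzen and J. P. Crutchfield, ``Nearly maximally predictive features and their dimensions,'' \emph{Phys. Rev. E}, vol. 95, 2017.
\bibitem{sklv} V. Sharan, S. Kakade, P. Liang, and G. Valiant, ``Prediction with a short memory,'' in \emph{Proc. STOC}, 2018.
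\bibitem{ds} C. Derman and R. E. Strauch, ``A note on memoryless rules for controlling sequential control processes,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.
\bibitem{mx} J. Miao and H. Xing, ``Dynamic discrete choice under rational inattention,'' \emph{Economic Theory}, doi:10.1007/s00199-023-01512-1.
\bibitem{mnt} Y. Mansour, N. Nisan, and P. Tiwari, ``The computational complexity of universal hashing,'' \emph{Theoret. Comput. Sci.}, vol. 107, 1993.
\bibitem{ill} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. STOC}, 1989.
\end{thebibliography}

\end{document}
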